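\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\rm T}}

\title[On Hamiltonian particle approximations]{On failure and convergence of Hamiltonian particle approximations in stochastic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks whether the two Hamiltonian particle approximations of the McKean--Pontryagin minimum principle proposed by Opper and Reich converge to the underlying stochastic control problem. We work on the torus with smooth data and unit diffusion. The first approximation uses discrete Schr\"odinger bridges with $M$ particles and regularization $\eps\to0$. We study it for fully actuated controls, accurately sampled initial laws, and $M\eps^{(d+1)/2}\to\infty$, and show that the controller can reduce the simulated noise by arranging the particles on microscopic lattices. For subquadratic power costs, the optimal values converge to the value of a different problem, in which the diffusion matrix is chosen freely between $0$ and $I$. For quadratic costs, they stay strictly below the true value whenever an explicit local condition holds, and the constant in this condition is optimal. The second, variational, approximation does not have this defect. For quadratic costs, trigonometric ansatz functions, matching initial grids, and any smooth control matrix, its optimal values, states, co-states, and feedback laws converge faster than every power of $1/M$.
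\end{abstract}

\maketitle

%
\section{Introduction}
%

We study deterministic particle approximations of the controlled stochastic differential equation
\begin{equation}\label{eq:SDE}
\dd {\rm X}_t=b({\rm X}_t)\,\dd t+G({\rm X}_t)U_t\,\dd t+\dd B_t,\qquad {\rm X}_0\sim p_0,
\end{equation}
on the torus $\T=\R^d/\Z^d$ with cost
\begin{equation}\label{eq:cost}
J(U)=\E\left[\int_0^T\bigl(c({\rm X}_t)+L(U_t)\bigr)\dd t+f({\rm X}_T)\right],\qquad L(u)=\frac{|u|^r}{r},\quad 1<r\le2 .
\end{equation}
Here $B_t$ is a Brownian motion, and the drift $b$, the control matrix $G$, the costs $c,f\ge0$, and the density $p_0>0$ are smooth. The infimum of \eqref{eq:cost} is denoted by $V$.

The law $\rho_t$ of ${\rm X}_t$ does not change if the noise is replaced by the velocity $-\frac12\nabla\log\rho_t$. Opper and Reich \cite{OR} turn this fact, for $r=2$, into a system of Hamiltonian mean-field equations in states and co-states, the McKean--Pontryagin minimum principle. They propose two discretizations of its Hamiltonian, one by discrete Schr\"odinger bridges and one by a variational ansatz. Each gives the classical Pontryagin Hamiltonian of a deterministic control problem for an ensemble $X=(X^{(1)},\dots,X^{(M)})$, namely
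\begin{gather}
\dot X^{(i)}_t=b(X^{(i)}_t)+G(X_t^{(i)})U_t^{(i)}-\beta^{(i)}(X_t),\label{eq:particles}\\
J_M(U)=\frac1M\sum_{i=1}^M\left\{\int_0^T\bigl(c(X^{(i)}_t)+L(U^{(i)}_t)\bigr)\dd t+f(X_T^{(i)})\right\},\label{eq:costM}
\end{gather}
where $\beta$ estimates $\frac12\nabla\log\rho_t$ from the ensemble. Let $V_M$ be the infimum of \eqref{eq:costM} for a given initial ensemble. The basic question, left open in \cite{OR}, is whether $V_M\to V$. Accuracy of $\beta$ on samples from smooth densities does not settle it, because the controller decides on which ensembles $\beta$ is evaluated.

The answers for the two discretizations are opposite. For Schr\"odinger bridges we assume $G=I$, sufficiently many particles, and an accurate initial ensemble (Assumption \ref{ass}). Then the following holds, however fast $M$ grows.
\begin{itemize}
\item For $1<r<2$, the limit of $V_M$ exists and is governed by a fully nonlinear Hamilton--Jacobi--Bellman (HJB) equation, in which the Laplacian is replaced by the sum of the negative eigenvalues of the Hessian. The limit is smaller than $V$ unless $c$ and $f$ are both constant (Theorem \ref{thm:sub}).
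\item For $r=2$, we have $\limsup V_M<V$ as soon as the explicit condition \eqref{eq:criterion} holds at one point (Theorem \ref{thm:gap}). For every horizon, suitably concentrated initial laws satisfy this condition unless the initial value function is constant. The constant in the condition cannot be improved (Theorem \ref{thm:sharp}).
\item For $r=2$ and $b=0$, the limiting cost per unit time over long horizons is that of the noise-free problem. The same is true for a general class of schemes with finite interaction range (Theorem \ref{thm:long}).
\end{itemize}
For the variational discretization with $r=2$, trigonometric ansatz functions, and a matching initial grid, we prove for arbitrary $G$ that minimizers exist and converge to the McKean--Pontryagin solution faster than every power of $1/M$ (Theorem \ref{thm:var}).

The negative results concern global minimizers of \eqref{eq:costM}. They do not apply to the simplified, non-Hamiltonian Schr\"odinger bridge equations used in the experiments of \cite{OR}. For $r=2$ we do not identify the limit of $V_M$ in general. The positive result is for fixed dimension $d$.

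Deterministic particle methods for uncontrolled diffusions are analyzed in \cite{Oel,CCP,CESW}. Doubly stochastic Gaussian kernels approximate diffusion generators \cite{MC,WR}, and their connection with the heat flow is studied in \cite{SABP,AHMP}. The variational estimator is the score matching method of \cite{Hyv}, applied to Fokker--Planck equations in \cite{MRO}. Score-based deterministic formulations of control problems are developed in \cite{ZOL1,ZOL2} and, following \cite{OR}, in \cite{OR2,Rei}. The closest convergence theorem known to us is that of \cite{CEL} for a blob method in mean-field control. There the dynamics has no diffusion and the kernel enters through the terminal constraint. We are not aware of earlier limit theorems for \eqref{eq:particles}--\eqref{eq:costM}. That a convergent discretization can fail under control because of spurious short waves is well known for wave equations \cite{Zua}. The mechanism found here is nonlinear, and its analysis borrows the Cauchy--Born expansion from the theory of crystals \cite{BLL,OT}.

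Section \ref{sec:background} fixes the notation. Section \ref{sec:SB} determines the diffusion that Schr\"odinger bridges produce on lattice ensembles and bounds it on arbitrary ones. Quadratic and subquadratic costs are treated in Sections \ref{sec:quadratic} and \ref{sec:sub}, respectively, and the variational approach in Section \ref{sec:var}.

%
\section{Mathematical background}\label{sec:background}
%

Functions and measures on $\T$ are identified with their periodic lifts to $\R^d$. All diffeomorphisms of $\T$ are smooth and homotopic to the identity. For $r=2$ we have $V=\int v_0p_0\,\dd x$, where $v_t$ is the smooth solution of
\begin{equation}\label{eq:HJB}
-\partial_tv_t=b\cdot\nabla v_t+\tfrac12\Delta v_t+c-\tfrac12|G\tp\nabla v_t|^2,\qquad v_T=f .
\end{equation}
The optimal feedback is $-G\tp\nabla v_t$. The optimal law is smooth and positive, and
\begin{equation}\label{eq:q}
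\partial_t\rho_t+\nabla\cdot(\rho_tq_t)=0,\qquad q_t=b-GG\tp\nabla v_t-\tfrac12\nabla\log\rho_t .
\end{equation}
In the McKean--Pontryagin formulation the states follow the flow of $q_t$, and the co-states are the values of $\nabla v_t$ along this flow \cite{OR}.

We write $\mu=\mu_X$ for the empirical measure of an ensemble, $\mu[\phi]=\int_\T\phi\,\dd\mu$, and $W_2$ for the Wasserstein distance. On $(\R^d)^M$ we use the product $\langle P,P'\rangle_M=M^{-1}\sum_iP^{(i)}\cdot P'^{(i)}$ with norm $\|\cdot\|_M$. Functions of $x$ act on ensembles particle by particle. For $r=2$ and smooth $\beta$, the Hamiltonian of \eqref{eq:particles}--\eqref{eq:costM} is
\[
{\rm H}_M=\langle b(X)+G(X)U-\beta(X),P\rangle_M+\tfrac12\|U\|_M^2+\mu_X[c],
\]
and every minimizer satisfies \eqref{eq:particles} together with
\begin{subequations}\label{eq:PMP}
\begin{align}
-\dot P_t&=\bigl(D_x(b+GU_t)(X_t)\bigr)\tp P_t+\nabla c(X_t)-D\beta(X_t)\tp P_t,\\
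U_t&=-G(X_t)\tp P_t,\qquad P_T=\nabla f(X_T).
\end{align}
\end{subequations}

We next recall the Schr\"odinger bridge approximation. Let $K_\eps$ be the centered Gaussian density with covariance $\eps I$. Following \cite{Fey}, consider
\begin{equation}\label{eq:energy}
\mathcal E(X)=\min_{g>0}\ \mu\left[-\log g+\tfrac12\,g\,K_\eps*(g\mu)-\tfrac12\right],
\end{equation}
where $g$ assigns a weight to each particle. Since $K_\eps$ is positive and positive definite, the minimizer is unique, depends smoothly on $X$, and is characterized by $g\,K_\eps*(g\mu)=1$ at the particles. Hence $Q(x,\dd y)=g(x)K_\eps(x-y)g(y)\mu(\dd y)$ is a Markov kernel that is reversible for $\mu$. The periodic version of the choice in \cite[Section 6.2]{OR} is
\begin{equation}\label{eq:betaSB}
\beta^{(i)}(X)=\frac1\eps\int_{\R^d}(y-X^{(i)})\,Q(X^{(i)},\dd y)=\nabla\log K_\eps*(g\mu)(X^{(i)}).
\end{equation}
By the envelope theorem, $\beta$ is the gradient of $\mathcal E$ with respect to $\langle\cdot,\cdot\rangle_M$. Unless stated otherwise, Sections \ref{sec:SB}--\ref{sec:sub} use the following assumption, and limits of $V_M$ refer to $\eps\to0$.

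\begin{assumption}\label{ass}
The control matrix is $G=I$ and $\beta$ is given by \eqref{eq:betaSB}. The ensemble size and the initial ensemble depend on $\eps$ and satisfy
\[
M\eps^{(d+1)/2}\to\infty,\qquad W_2(\mu_{X_0},p_0)=o(\sqrt\eps)\qquad\text{as }\eps\to0 .
\]
\end{assumption}

The first condition implies the second for the grids of Section \ref{sec:var} and, in probability, for independent samples from $p_0$ \cite{Div}.

%
\section{Discrete Schr\"odinger bridges}\label{sec:SB}
%

In this section, we collect the properties of \eqref{eq:betaSB} on which the limit theorems rest.

\subsection{Arbitrary ensembles}

For a symmetric matrix $S$ with negative part $S^-\ge0$, put
\[
\mathcal P(S)=\min_{0\le A\le I}\tfrac12A:S=-\tfrac12\operatorname{tr}S^- .
\]
The first lemma says that, on any ensemble, $-\beta$ acts like a diffusion with a matrix between $0$ and $I$.

\begin{lemma}\label{lem:ito}
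For all $M$, $\eps$, $X$, and $\phi\in C^3(\T)$, we have $\|\beta\|_M^2\le d/\eps$ and
\[
-\langle\beta,\nabla\phi(X)\rangle_M\ge\mu[\mathcal P(D^2\phi)]-C_d\|\phi\|_{C^3}\sqrt\eps .
\]
\end{lemma}

\begin{proof}
Let $\nu=g\mu$. Draw $(x,y,z)\in(\R^d)^3$, modulo common integer translations, from
\[
K_{\eps/2}(x-z)K_{\eps/2}(y-z)\,\nu(\dd x)\,\nu(\dd y)\,\dd z .
\]
Then $(x,y)$ has the symmetric law $\mu(\dd x)Q(x,\dd y)$, and $\zeta=x+y-2z\sim{\rm N}(0,\eps I)$ is independent of $(x,y)$. Given $z$, the vectors $x-z$ and $y-z$ are independent and identically distributed. Therefore
\begin{equation}\label{eq:comparison}
\E[(x-y)(x-y)\tp\mid z]\le\E[\zeta\zeta\tp\mid z].
\end{equation}
In particular $\|\beta\|_M^2\le\eps^{-2}\E|x-y|^2\le d/\eps$. Moreover $x-z=\E[\zeta\mid x,z]-\frac12\E[\zeta\mid z]$, so $\E|x-z|^3=O(\eps^{3/2})$. Symmetry and Taylor's formula give
\begin{align*}
-\langle\beta,\nabla\phi(X)\rangle_M&=\frac1{2\eps}\E\bigl[(x-y)\cdot(\nabla\phi(x)-\nabla\phi(y))\bigr]\\
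&=\frac1{2\eps}\E\bigl[(x-y)\cdot D^2\phi(z)(x-y)\bigr]+O(\sqrt\eps).
\end{align*}
The field $\Theta=(D^2\phi)^-$ is Lipschitz. By \eqref{eq:comparison}, the last expectation is at least
\[
-\E[\zeta\cdot\Theta(z)\zeta]=-\E[\zeta\cdot\Theta(x)\zeta]+O(\eps^{3/2})=-\eps\,\mu[\operatorname{tr}\Theta]+O(\eps^{3/2}).\qedhere
\]
\end{proof}

The weights $g$ are not explicit. The next lemma allows us to replace them by a positive trial function $\tilde g$, for which we set
\[
m=\tilde g\,K_\eps*(\tilde g\mu),\qquad \tilde Q(x,\dd y)=\frac{\tilde g(x)K_\eps(x-y)\tilde g(y)\mu(\dd y)}{m(x)},\qquad\tilde\beta=\nabla\log K_\eps*(\tilde g\mu).
\]

\begin{lemma}\label{lem:trial}
If $\int e^{|x-y|^2/(4\eps)}\tilde Q(x,\dd y)\le C_0$ at every particle $x$, then
\[
\eps\|\beta-\tilde\beta\|_M^2\le8(1+\log C_0)\,\mu[m-1-\log m].
\]
\end{lemma}

\begin{proof}
Put $z=g/\tilde g$. Positive definiteness of $K_\eps$, applied to $(g-\tilde g)\mu$, yields $0\le1-2\mu[zm]+\mu[m]$. Thus $2\mu[\log(zm)]\le2\mu[zm-1]\le\mu[m-1]$. The density of $Q(x,\cdot)$ with respect to $\tilde Q(x,\cdot)$ is $z(x)z(y)m(x)$, and $Q$ preserves $\mu$. Hence
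\[
\int_\T{\rm KL}\bigl(Q(x,\cdot)\,|\,\tilde Q(x,\cdot)\bigr)\mu(\dd x)=\mu[2\log z+\log m]\le\mu[m-1-\log m].
\]
We conclude with the weighted Pinsker inequality of \cite{BV},
\[
\left(\int\varphi\,\dd|\nu_1-\nu_2|\right)^2\le2\left(1+\log\int e^{\varphi^2}\dd\nu_2\right){\rm KL}(\nu_1|\nu_2),
\]
which holds for probability measures $\nu_1,\nu_2$ and $\varphi\ge0$. Here $\varphi(y)=|x-y|/(2\sqrt\eps)$.
\end{proof}

\subsection{Lattice ensembles}

For an invertible matrix $F$, let
\[
\mathcal A(F)=\frac{\sum_{y\in F\Z^d}yy\tp e^{-|y|^2/2}}{\sum_{y\in F\Z^d}e^{-|y|^2/2}}
\]
be the covariance of the discrete Gaussian on $F\Z^d$. Poisson summation gives the classical identity (compare \cite{Ban})
\begin{equation}\label{eq:poisson}
I-\mathcal A(F)=\mathcal A(2\pi F^{-\rm T}).
\end{equation}
In particular $0\le\mathcal A(F)\le I$.

Let $\Phi$ be a diffeomorphism, $\sigma$ a smooth positive probability density, and $\rho=\Phi_\#\sigma$. Let $\eta$ be a positive diagonal matrix, and choose diagonal matrices $h=h(\eps)$ with integer inverses and $h/\sqrt\eps\to\eta$. A \emph{lattice ensemble} with data $(\Phi,\sigma,\eta)$ has all its particles at the sites $\Phi(a)$, $a\in h\Z^d$, and the fraction of particles at $\Phi(a)$ is
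\begin{equation}\label{eq:masses}
\sigma(a)\det h\,\bigl(1+o(\sqrt\eps)\bigr)
\end{equation}
uniformly in $a$. Such ensembles exist by rounding, since $M\sqrt\eps\det h\to\infty$ and the Riemann sums of $\sigma$ equal $1+O(\eps)$. They satisfy
\begin{equation}\label{eq:W2}
W_2(\mu,\rho)\le\bigl(C|\eta|+o(1)\bigr)\sqrt\eps,\qquad C=C(\Phi,\sigma).
\end{equation}
Indeed, spreading each atom over its cell in label space moves it by at most $C|h|$ and produces a density within $C|h|+o(\sqrt\eps)$ of $\sigma$. For densities bounded below, $W_2$ is bounded by a multiple of the $L^2$ distance.

\begin{lemma}\label{lem:lattice}
For a lattice ensemble, put $A=\mathcal A(D\Phi\,\eta)\circ\Phi^{-1}$. Then
\[
\Bigl\|\beta-\frac1{2\rho}\nabla\cdot(\rho A)\Bigr\|_M\to0 ,
\]
uniformly along smooth families $\Phi_t$ with $t$ in a compact interval.
\end{lemma}

\begin{proof}
All sums run over $\ell\in h\Z^d$. Define $\omega>0$ and $W_\ell$ by
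\[
W_\ell(a)=\omega(a)^2e^{-|D\Phi(a)\ell|^2/(2\eps)},\qquad\sum_\ell W_\ell=\sigma .
\]
The derivatives of $\omega$ and $1/\omega$ are bounded uniformly in $\eps$. Choose $\tilde g$ so that $\tilde g\mu$ has mass $(2\pi\eps)^{d/4}(\det h)^{1/2}\omega(a)$ at $\Phi(a)$. Then $\tilde Q(\Phi(a),\cdot)$ charges $\Phi(a+\ell)$ in proportion to
\[
w_\ell(a)=\omega(a)\omega(a+\ell)e^{-|\Phi(a+\ell)-\Phi(a)|^2/(2\eps)},
\]
and $m=(1+o(\sqrt\eps))\sum_\ell w_\ell/\sigma$ by \eqref{eq:masses}. Since $\Phi$ is bi-Lipschitz, Lemma \ref{lem:trial} applies with $C_0$ independent of $\eps$. We expand first about the midpoint $a+\ell/2$ and then about $a$. For some $\gamma>0$, this gives
\begin{align*}
w_\ell&=\bigl(1+\tfrac12\ell\cdot\nabla\bigr)W_\ell+O\bigl(\eps\,e^{-\gamma|\ell|^2/\eps}\bigr),\\
(\Phi(a+\ell)-\Phi(a))\,w_\ell&=\bigl(1+\tfrac12\ell\cdot\nabla\bigr)(W_\ell D\Phi\,\ell)+O\bigl(\eps^{3/2}e^{-\gamma|\ell|^2/\eps}\bigr).
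\end{align*}
Terms that are odd in $\ell$ cancel upon summation. Hence $m=1+o(\sqrt\eps)$, so that $\|\beta-\tilde\beta\|_M\to0$, and
\[
\tilde\beta(\Phi(a))=\frac1{2\eps\sigma}\sum_\ell(\ell\cdot\nabla)(W_\ell D\Phi\,\ell)+O(\sqrt\eps).
\]
Every vector field $Y$ satisfies $\sigma^{-1}\nabla_a\cdot(\sigma Y)=\rho^{-1}\nabla_x\cdot(\rho\,D\Phi\,Y)$ at $x=\Phi(a)$. Applied to each component, this turns the main term into $(2\rho)^{-1}\nabla\cdot(\rho A)$, with $h/\sqrt\eps$ in place of its limit $\eta$.
\end{proof}

Suppose that $\Phi_t$ moves with a smooth velocity field $q_t$, and put $\rho_t=(\Phi_t)_\#\sigma$. By Lemma \ref{lem:lattice}, the control that transports the lattice ensemble with this velocity is, up to $o(1)$ in $\|\cdot\|_M$,
\begin{equation}\label{eq:lattice control}
u_t=q_t-b+\frac1{2\rho_t}\nabla\cdot(\rho_tA_t).
\end{equation}
The running cost therefore converges to $\iint(c+L(u_t))\rho_t\,\dd x\,\dd t$. In other words, the ensemble simulates the diffusion matrix $A_t$. For $\eta=\eta_0I$, we have $A_t\to I$ in $C^1$ as $\eta_0\to0$ by \eqref{eq:poisson}, and $A_t\to0$ in $C^1$ as $\eta_0\to\infty$.

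\subsection{Rearranging an ensemble}

The controller can pass from one lattice to another in a short time. The functional in the next lemma is the geometric action of \cite{HV}.

\begin{lemma}\label{lem:switch}
Let $G=I$ and $\eps\le1$, and let $\beta$ be any Borel map with $\|\beta\|_M\le C_0\eps^{-1/2}$.
\begin{enumerate}
\item[(a)] If $\|X-\hat X\|_M=O(\sqrt\eps)$, then $X$ can be steered to $\hat X$ in time $\eps$ at control cost $O(\eps^{1-r/2})$.
\item[(b)] For $r=2$, a piecewise $C^1$ path $X(s)$ of length $\ell$ in $\|\cdot\|_M$ can be traversed in time at most $\ell$ at control cost at most $\mathcal I+C\ell$, where $C$ depends only on $b$ and
\[
\mathcal I=\int\bigl(\|X'\|_M\|\beta\|_M+\langle X',\beta\rangle_M\bigr)\dd s\le2C_0\ell/\sqrt\eps .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), motion at constant velocity requires $\|U\|_M=O(\eps^{-1/2})$. In (b), parametrize by arc length and move at speed $\varpi=\|\beta\|_M+1$. Then
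\[
\tfrac12\|U\|_M^2\,\dd t=\frac{1}{2\varpi}\|\varpi X'+\beta-b\|_M^2\,\dd s\le\bigl(\|\beta\|_M+\langle X',\beta\rangle_M+C\bigr)\dd s.\qedhere
\]
\end{proof}

After relabeling the target ensemble, $\|X-\hat X\|_M=W_2(\mu_X,\mu_{\hat X})$. Our strategies consist of a fixed number of transport phases separated by rearrangements of total duration $o(1)$. Since the data do not depend on time, we can insert the rearrangements and shorten the last phase accordingly. Apart from their control costs, this changes $J_M$ by $o(1)$.

%
\section{Quadratic control costs}\label{sec:quadratic}
%

Let $r=2$. A rearrangement on the scale $\sqrt\eps$ now has a price of order one, which competes with the gain from reduced noise. For layers of scaled wave number $k$, both turn out to be of order $e^{-k^2/2}$. The following theorem results from comparing the two prefactors.

\begin{theorem}\label{thm:gap}
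Let Assumption \ref{ass} hold and $r=2$. Then $\limsup V_M\le V$. If there are $t_0\in[0,T)$, $x_0\in\T$, and a unit vector $\xi$ with
\begin{equation}\label{eq:criterion}
\xi\cdot D^2v_{t_0}(x_0)\xi>0\qquad\text{and}\qquad\xi\cdot\bigl(D^2v_{t_0}(x_0)+2Dq_{t_0}(x_0)\bigr)\xi>0,
\end{equation}
then $\limsup V_M<V$.
\end{theorem}

\begin{proof}
Steer $X_0$ to a lattice ensemble with data $({\rm id},p_0,\eta_0I)$, and transport it with the optimal velocity \eqref{eq:q}. The first move costs at most $C\eta_0+o(1)$ by \eqref{eq:W2} and Lemma \ref{lem:switch}(b). The control \eqref{eq:lattice control} tends to $-\nabla v_t$ as $\eta_0\to0$. This proves the first claim. Now assume \eqref{eq:criterion}.

\smallskip
\emph{Step 1: geometry.} Put $\alpha=\xi\cdot D^2v_{t_0}\xi$ and $\lambda=\xi\cdot Dq_{t_0}\xi$. By \eqref{eq:criterion}, there is $\theta>0$ with $\alpha(x_0)\int_0^\theta e^{\lambda(x_0)s}\dd s>2$. Let $\Omega$ be a closed ball about $x_0$ of radius $r_\Omega<1/8$, and let $[\,\cdot\,]_\Omega$ denote the $\rho_{t_0}$-average over $\Omega$. We take $r_\Omega$ so small that
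\begin{equation}\label{eq:margin}
\delta_0:=\Bigl[\alpha\int_0^\theta e^{\lambda s}\dd s\Bigr]_\Omega-2-\Bigl([e^{2\theta\lambda}]_\Omega^{1/2}-[e^{\theta\lambda}]_\Omega\Bigr)>0 .
\end{equation}
Choose a rotation $O$ with $O\xi=e_1$; for $d=1$ we may take $\xi=1$. There are a diffeomorphism $S$ and $\gamma_0>0$ such that
\begin{equation}\label{eq:S}
DS=\gamma_0O\ \text{ on }\Omega,\qquad|DS\tp e_1|>\gamma_0\ \text{ outside }\Omega .
\end{equation}
To construct $S=S_2\circ S_1$, place the origin at $x_0$. Let $S_2(x)=O(|x|)x$, where $O(\cdot)$ is a smooth path of rotations equal to $O$ on $[0,1/8]$ and to $I$ beyond $1/4$. Take $0<\gamma_0<\min|DS_2\tp e_1|$. Let $S_1(x)=\gamma(|x|)x$, where $\gamma$ is smooth and nondecreasing, equals $\gamma_0$ exactly on $[0,r_\Omega]$, and equals $1$ beyond $1/8$. Then $DS_1$ is symmetric and $DS_1\ge\gamma(|x|)I$, which gives \eqref{eq:S}.

Let $\Phi_t$ solve $\dot\Phi_t=q_t\circ\Phi_t$ on $[0,T]$ with $\Phi_{t_0}=S^{-1}$, and let $\sigma=S_\#\rho_{t_0}$. Then $(\Phi_t)_\#\sigma=\rho_t$. We regard functions of the label $a$ also as functions of $x=\Phi_{t_0}(a)$.

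\smallskip
\emph{Step 2: the strategy.} Let $k$ be large and let $N$ be a large odd integer. Put
\[
\eta_0=2\pi\gamma_0/k,\qquad t_1=t_0+\theta/k^2,
\]
and choose $h_0$ with $1/h_0\in\mathbb N$ and $h_0/\sqrt\eps\to\eta_0$. Limits are always taken in the order $\eps\to0$, $N\to\infty$, $k\to\infty$.

We first steer $X_0$ to the \emph{fine} lattice ensemble with $h=(h_0/N)I$ and transport it by $\Phi_t$ until $t_0$. Write its labels as
\[
a=\bigl(h_0(j+y/2\pi),\,a'\bigr),\qquad j\in\Z,\quad y\in(2\pi/N)\Z\cap(-\pi,\pi).
\]
A particle is called \emph{inner} if $(h_0j,a')\in S(\Omega)$, and \emph{outer} otherwise. Fix $\bar s>0$ and define odd maps $Y_s$ of $(-\pi,\pi)$ into itself by
\[
Y_0(y)=y,\qquad\partial_sY_s=-\sin Y_s\ \ (0\le s\le\bar s),\qquad Y_s=(\bar s+1-s)Y_{\bar s}\ \ (\bar s\le s\le\bar s+1).
\]
At time $t_0$ we move $y$ along $Y_s(y)$ to $0$, first for the outer and then for the inner particles. The result is a \emph{layered} lattice ensemble with $h=h_0\operatorname{diag}(1,1/N,\dots,1/N)$. Condition \eqref{eq:masses} is preserved because the merged labels are symmetric about their target. We transport this ensemble by $\Phi_t$ until $t_1$. There we reverse the moves in label space, first for the inner and then for the outer particles, and transport the fine ensemble until $T$.

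As $N\to\infty$, the initial move becomes free and the fine phases have the optimal running cost. It remains to estimate the layered phase and the two rearrangements.

\smallskip
\emph{Step 3: the gain.} Put $\kappa_t=(k/\gamma_0)D\Phi_t^{-\rm T}e_1$. In the dual lattice of the layered ensemble, only the multiples of $\kappa_t$ stay bounded as $N\to\infty$. By \eqref{eq:poisson}, $I-A_t$ converges in $C^1$ to the field given at $\Phi_t(a)$ by
\[
\Theta_t=\frac{\sum_{l\in\Z}l^2e^{-l^2|\kappa_t|^2/2}}{\sum_{l\in\Z}e^{-l^2|\kappa_t|^2/2}}\,\kappa_t\kappa_t\tp .
\]
By \eqref{eq:S}, $\kappa_{t_0}=k\xi$ on $\Omega$ and $|\kappa_{t_0}|>k$ elsewhere. Also $\dot\kappa_t=-Dq_t\tp\kappa_t$. For $t=t_0+s/k^2$ with $0\le s\le\theta$, it follows that
\begin{equation}\label{eq:kappa}
e^{(k^2-|\kappa_t|^2)/2}\to\mathbf 1_\Omega\,e^{\lambda s},\qquad\mathbf 1_\Omega\,\kappa_t/k\to\mathbf 1_\Omega\,\xi
\end{equation}
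pointwise as $k\to\infty$, while $e^{(k^2-|\kappa_t|^2)/2}$ and $\kappa_t/k$ stay uniformly bounded. In particular $\|\Theta_t\|_{C^1}=O(k^4e^{-k^2/2})$.

The control \eqref{eq:lattice control} becomes $-\nabla v_t-(2\rho_t)^{-1}\nabla\cdot(\rho_t\Theta_t)$. After an integration by parts, its cost on $[t_0,t_1]$ differs from that of $-\nabla v_t$ by
\begin{multline}\label{eq:gain}
-\frac12\int_{t_0}^{t_1}\!\!\int_\T\Theta_t:D^2v_t\,\rho_t\,\dd x\,\dd t+O(k^8e^{-k^2})\\
=-e^{-k^2/2}\rho_{t_0}(\Omega)\Bigl(\Bigl[\alpha\int_0^\theta e^{\lambda s}\dd s\Bigr]_\Omega+o(1)\Bigr),
\end{multline}
where we have used \eqref{eq:kappa} and dominated convergence.

\smallskip
\emph{Step 4: the interaction during a rearrangement.} Let $t\in\{t_0,t_1\}$. At any stage of the rearrangement, the inner particles have been moved by one map $Y_s$ and the outer particles by another. We denote the relevant map by $Y$ and apply Lemma \ref{lem:trial} with $\tilde g=\rho_t^{-1/2}$. Each label cube of side $h_0\le\sqrt\eps$ centered on $h_0\Z^d$ retains its mass, which is comparable to $h_0^d$. Hence $K_\eps*\mu$ and $K_{2\eps}*\mu$ lie between two positive constants. Thus $C_0$, $m$, $1/m$, and $\sqrt\eps\,|\tilde\beta|$ are bounded independently of $k$, $N$, and small $\eps$.

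Particles within $\eps^{1/4}$ of the interface between the two groups have vanishing total mass. At any other particle, we can freeze $\sigma$, $\rho_t$, and $D\Phi_t$ in the sums defining $m$ and $\sqrt\eps\,\tilde\beta$, with an error $o(1)$. Poisson summation over $(h_0j,a')$, followed by $N\to\infty$, then gives
\[
m\to\Gamma(Y(y)),\qquad\sqrt\eps\,\tilde\beta\to\kappa_t\,\frac{\Gamma'}{\Gamma}(Y(y)),
\]
where
\[
\Gamma(z)=1+2\sum_{l\ge1}R_l\,e^{-l^2|\kappa_t|^2/2}\cos lz,\qquad R_l=\frac1{2\pi}\int_{-\pi}^\pi\cos lY(y)\,\dd y .
\]
Since $\Gamma-1=O(e^{-k^2/2})$, Lemma \ref{lem:trial} yields
\begin{equation}\label{eq:force}
\limsup_{N\to\infty}\,\limsup_{\eps\to0}\,\bigl\|\sqrt\eps\,\beta+2R_1e^{-|\kappa_t|^2/2}\sin Y(y)\,\kappa_t\bigr\|_M\le Ce^{-k^2/2}.
\end{equation}
The error is smaller by a factor $k$ than the scale $ke^{-k^2/2}$ of the main term.

\smallskip
\emph{Step 5: the price.} A moving particle has $X'=\pm(h_0/2\pi)\,\partial_sY_s\,D\Phi_te_1$. We rescale by
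\[
Z=kX'/\sqrt\eps,\qquad\Xi=\sqrt\eps\,\beta/(ke^{-k^2/2}),
\]
so that the action of Lemma \ref{lem:switch}(b) becomes
\[
e^{k^2/2}\,\mathcal I=\int\bigl(\|Z\|_M\|\Xi\|_M+\langle Z,\Xi\rangle_M\bigr)\dd s .
\]
The vectors $Z^{(i)}$ are uniformly bounded, so the path has length $O(\sqrt\eps)$. In the iterated limit, ensemble averages become integrals against $\rho_{t_0}(x)\,\dd x\,\dd y/2\pi$, and \eqref{eq:kappa} and \eqref{eq:force} identify $\Xi$. The integrand is bounded uniformly in $s$ in each of the three limits.

While the outer particles move, the inner ones have $R_1=0$, and the weight in \eqref{eq:kappa} vanishes outside $\Omega$. Hence $\Xi\to0$, and these moves contribute nothing. While the inner particles move, the limits are
\[
Z=\pm\mathbf 1_\Omega\,\partial_sY_s\,\xi,\qquad\Xi=-2\,\mathbf 1_\Omega\,\omega\,R(s)\sin Y_s\,\xi .
\]
Here $R(s)$ is the coefficient $R_1$ of $Y_s$. At $t_0$ the sign is $+$ and $\omega=1$. At $t_1$ the sign is $-$ and $\omega=e^{\theta\lambda}$. On $[0,\bar s]$ we have $R(0)=0$, $R\le1$, and $R'=\frac1{2\pi}\int\sin^2Y_s\,\dd y$. The integrand there equals
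\[
2RR'\,\rho_{t_0}(\Omega)\bigl([\omega^2]_\Omega^{1/2}\pm[\omega]_\Omega\bigr).
\]
The interval $[\bar s,\bar s+1]$ contributes at most $C\|Y_{\bar s}\|_{L^2}$, with $C$ independent of $\bar s$. The two rearrangements together therefore cost at most
\begin{equation}\label{eq:price}
e^{-k^2/2}\rho_{t_0}(\Omega)\Bigl(2+[e^{2\theta\lambda}]_\Omega^{1/2}-[e^{\theta\lambda}]_\Omega+C\|Y_{\bar s}\|_{L^2}+o(1)\Bigr).
\end{equation}
Adding \eqref{eq:gain} and \eqref{eq:price}, we obtain
\[
\limsup V_M\le V-e^{-k^2/2}\rho_{t_0}(\Omega)\bigl(\delta_0-C\|Y_{\bar s}\|_{L^2}-o(1)\bigr),
\]
where $o(1)$ refers to $k\to\infty$. Since $\|Y_{\bar s}\|_{L^2}\to0$ as $\bar s\to\infty$, the claim follows from \eqref{eq:margin} by fixing first $\bar s$ and then $k$ large enough.
\end{proof}

\begin{remark}
At $t_0=0$, the second matrix in \eqref{eq:criterion} is $2Db-D^2v_0-D^2\log p_0$, and $v_0$ does not depend on $p_0$. If $v_0$ is not constant, its Hessian has a positive eigenvalue at some $x_0$. Condition \eqref{eq:criterion} then holds for every sufficiently narrow periodized Gaussian centered at $x_0$.

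Minimizers of \eqref{eq:costM} exist for each $M$ and $\eps$ because $\beta$ is smooth, and they solve \eqref{eq:PMP}. Under \eqref{eq:criterion}, no sequence of them can satisfy both $\mu_{X_t}\to\rho_t$ for all $t$ and $\int_0^T\|P_t-\nabla v_t(X_t)\|_M^2\,\dd t\to0$, since their costs would then tend to $V$.
\end{remark}

We next show that the factor $2$ in \eqref{eq:criterion} is optimal. The borderline case is the time-reversed heat flow.

\begin{theorem}\label{thm:sharp}
Let Assumption \ref{ass} hold with $r=2$, $b=0$, $c=0$, and $p_0\propto e^{-v_0}$. Then $D^2v_t+2Dq_t\equiv0$ and $V_M\to V$. Consequently, Theorem \ref{thm:gap} becomes false if $2$ is replaced by any smaller number.
\end{theorem}

\begin{proof}
The function $e^{-v_t}$ solves the backward heat equation, so $\mathcal Z=\int e^{-v_t}\dd x$ is constant. One checks that $\rho_t=e^{-v_t}/\mathcal Z$ and $q_t=-\frac12\nabla v_t$ solve \eqref{eq:q}. Along \eqref{eq:particles} we have $\dot{\mathcal E}=\langle\beta,U-\beta\rangle_M\le\frac14\|U\|_M^2$. Hence
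\[
J_M(U)\ge2\mathcal E(X_T)+\mu_{X_T}[f]-2\mathcal E(X_0).
\]
Let $\psi=(e^{-f}/\mathcal Z)^{1/2}$, so that $\int\psi\,K_\eps*\psi\,\dd x\le1$. Positive definiteness, applied to $g\mu-\psi\,\dd x$, gives for every ensemble
\[
\mathcal E(X)\ge\min_{g>0}\mu[-\log g+g\,K_\eps*\psi-1]=\mu[\log K_\eps*\psi].
\]
Thus $2\mathcal E(X_T)+\mu_{X_T}[f]\ge-\log\mathcal Z-C\eps$.

On a lattice ensemble with data $({\rm id},p_0,\eta_0I)$, the choice $g=p_0^{-1/2}$ in \eqref{eq:energy} gives
\[
\limsup2\mathcal E\le\int p_0\log p_0\,\dd x+\sum_{n\in\Z^d\setminus0}e^{-2\pi^2|n|^2/\eta_0^2}.
\]
By Lemma \ref{lem:ito}, $\mathcal E$ is Lipschitz in $W_2$ with constant $\sqrt{d/\eps}$. Using \eqref{eq:W2} and letting $\eta_0\to0$, we find $\limsup2\mathcal E(X_0)\le\int p_0\log p_0\,\dd x=-V-\log\mathcal Z$. Therefore $\liminf V_M\ge V$, and Theorem \ref{thm:gap} gives $V_M\to V$. If $f$ is not constant, \eqref{eq:criterion} holds in this example with any factor smaller than $2$.
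\end{proof}

Over long horizons the price of a rearrangement is negligible, and the noise is lost completely. This effect is not specific to Schr\"odinger bridges.

\begin{theorem}\label{thm:long}
Let $r=2$, $b=0$, and $G=I$.
\begin{enumerate}
\item[(a)] Under Assumption \ref{ass}, $T^{-1}\limsup_{\eps\to0}V_M\to\min c$ as $T\to\infty$.
\item[(b)] Let $\beta$ be any Borel map with $\|\beta\|_M\le C_0\eps^{-1/2}$ that vanishes on all ensembles in which any two particles either coincide or are more than $C_0\sqrt\eps$ apart. Then
\[
T\min c\le V_M\le T\min c+CT^{1/3}
\]
for $T\ge2$, all $\eps\le\eps_0(T,C_0,d)$, every $M$, and every initial ensemble. The constant $C$ depends only on $C_0$, $d$, $c$, and $f$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $V_M\ge T\min c$. For (a), fix $\delta>0$ and a smooth density $\rho_*>0$ with $\int c\rho_*\,\dd x\le\min c+\delta$. Steer $X_0$ to a lattice ensemble with data $({\rm id},p_0,\eta_0I)$, transport it to $\rho_*$ in unit time by a smooth flow \cite{Mos}, and keep it at rest. For large $\eta_0$, the control \eqref{eq:lattice control} of the last phase costs at most $\delta$ per unit time. The first two phases cost an amount independent of $T$.

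For (b), let $x_*$ minimize $c$ and put $\Lambda=T^{1/3}$. Move each particle to the nearest point of a periodic grid with spacing in $(\Lambda C_0\sqrt\eps,2\Lambda C_0\sqrt\eps]$. This costs at most $C\Lambda$ by Lemma \ref{lem:switch}(b). Then contract the unit cube centered at $x_*$ by the factor $1/\Lambda$ in unit time, and stop. During these two phases $\beta=0$, and afterwards $c\le\min c+C\Lambda^{-2}$ at every particle. The total cost is at most $T\min c+C(1+\Lambda+T\Lambda^{-2})$.
\end{proof}

By contrast, $V/T$ tends to the lowest eigenvalue of $-\frac12\Delta+c$, which exceeds $\min c$ unless $c$ is constant. Part (b) covers every scheme of the form $\beta^{(i)}=\eps^{-1}\sum_jQ_{ij}(X)(X^{(j)}-X^{(i)})$ with a stochastic matrix that vanishes on pairs more than $C_0\sqrt\eps$ apart.

%
\section{Subquadratic control costs}\label{sec:sub}
%

For $r<2$, rearrangements are asymptotically free, and the limit can be identified. Consider the cost \eqref{eq:cost} for the dynamics
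\begin{equation}\label{eq:relaxed}
\dd{\rm X}_t=(b({\rm X}_t)+U_t)\,\dd t+A_t^{1/2}\dd B_t,\qquad0\le A_t\le I,
\end{equation}
in which $A_t$ is a second control that costs nothing. The value function $v^\flat_t$ is continuous, Lipschitz in $x$, and a viscosity solution \cite{FS} of
\begin{equation}\label{eq:relaxedHJB}
-\partial_tv_t^\flat=b\cdot\nabla v_t^\flat+\mathcal P(D^2v_t^\flat)+c-\frac{r-1}r|\nabla v_t^\flat|^{r/(r-1)},\qquad v_T^\flat=f .
\end{equation}
Put $V^\flat=\int v_0^\flat p_0\,\dd x$. We first show that lattices realize enough diffusion matrices. Part (c) below is an elementary variant of the Lusin property of gradients \cite{Alb}.

\begin{lemma}\label{lem:realize}
\begin{enumerate}
\item[(a)] Every orthogonal projection is a limit of matrices $\mathcal A(F)$ with $F$ symmetric positive definite.
\item[(b)] If $\|F\|\le\Lambda$, then $\mathcal A(F)\ge\kappa I$ with $\kappa=\kappa(\Lambda,d)>0$.
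\item[(c)] Let $\Omega_j$ be finitely many disjoint closed balls in $\T$, and let $F_j$ be symmetric positive definite with $\|F_j\|\le\Lambda$. There are a diffeomorphism $\Phi$ and $\eta_0>0$ such that $F=\eta_0D\Phi\circ\Phi^{-1}$ satisfies $\|F\|\le\Lambda$ everywhere and $F=F_j$ on $\Omega_j$ outside a set of arbitrarily small measure.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) It suffices to treat projections $\Pi$ with rational entries. Let $F=s\Pi+s^{-1}(I-\Pi)$, and group the points $n\in\Z^d$ by $j=(I-\Pi)n$, which ranges over a discrete group. By Poisson summation, a Gaussian sum over a shifted lattice is at most the unshifted sum. Hence
\[
\operatorname{tr}\bigl((I-\Pi)\mathcal A(F)\bigr)\le\sum_j|j/s|^2e^{-|j/s|^2/2}\to0\qquad\text{as }s\to0 .
\]
The same argument and \eqref{eq:poisson} give $\operatorname{tr}(\Pi(I-\mathcal A(F)))\to0$. Since $0\le\mathcal A(F)\le I$, it follows that $\mathcal A(F)\to\Pi$.

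(b) Put $R=\sqrt d\,\Lambda$. For a unit vector $e$, choose $\ell\in F\Z^d$ with $|\ell-2Re|\le R$. Let $y$ be the discrete Gaussian on $F\Z^d$. Shifting the sum by $\ell$, and using symmetry, Jensen's inequality, and $\mathcal A\le I$, we get
\[
\E(e\cdot y)^2=e^{-|\ell|^2/2}\,\E\bigl[(e\cdot y+e\cdot\ell)^2e^{-y\cdot\ell}\bigr]\ge\tfrac12R^2e^{-|\ell|^2/2}\,\E e^{-|y\cdot\ell|}\ge\tfrac12R^2e^{-|\ell|^2/2-|\ell|},
\]
and $|\ell|\le3R$.

(c) Let $\Omega_j$ have center $x_j$ and radius $r_j$, and take $N>N_0=\max_j\|F_j^{-1}\|$. Let $\chi$ be smooth and convex with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Put
\[
\ell_j(x)=\tfrac12\bigl((N-N_0)r_j^2-(x-x_j)\cdot(NI-F_j^{-1})(x-x_j)\bigr),\qquad\varphi=\frac N2|x|^2+\sum_j\chi(\ell_j),
\]
where the sum is extended periodically. Each $\chi(\ell_j)$ is supported in $\Omega_j$, where
\[
D^2\varphi=(1-\chi')NI+\chi'F_j^{-1}+\chi''\nabla\ell_j\nabla\ell_j\tp .
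\]
Thus $D^2\varphi\ge\Lambda^{-1}I$ everywhere, and $D^2\varphi=F_j^{-1}$ on $\{\ell_j>1\}$. This set exhausts the interior of $\Omega_j$ as $N\to\infty$. Take $\Phi=(\nabla\varphi/N)^{-1}$ and $\eta_0=1/N$, so that $F=(D^2\varphi)^{-1}$.
\end{proof}

\begin{theorem}\label{thm:sub}
Let Assumption \ref{ass} hold and $1<r<2$. Then $V_M\to V^\flat$. Moreover $V^\flat<V$ unless $c$ and $f$ are both constant. For $r=2$, we still have $\liminf V_M\ge V^\flat$.
\end{theorem}

\begin{proof}
\emph{Step 1: lower bound.} Let $1<r\le2$, and note that $v_t^\flat$ is defined for all $t\le T$. For each constant control $(u,A)$, dynamic programming gives
\[
\partial_tv^\flat+(b+u)\cdot\nabla v^\flat+\tfrac12A:D^2v^\flat+c+L(u)\ge0
\]
in the sense of distributions. Let $\phi$ be a mollification of $v^\flat$ at scale $\delta$ in space and over earlier times. Since $b$, $c$, and $v^\flat$ are Lipschitz in $x$, the function $\phi$ satisfies the same inequality with right-hand side $-C\delta$, where $C$ does not depend on $(u,A)$. We minimize over $A$ and apply Lemma \ref{lem:ito}. Along every solution of \eqref{eq:particles},
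\[
\frac{\dd}{\dd t}\mu_{X_t}[\phi_t]+\mu_{X_t}[c]+\frac1M\sum_iL(U_t^{(i)})\ge-C\delta-C_\delta\sqrt\eps .
\]
Integrating in time and letting $\eps\to0$ and then $\delta\to0$, we obtain $\liminf V_M\ge V^\flat$.

\smallskip
\emph{Step 2: a smooth feedback.} Fix $\delta>0$. We claim that there is a smooth feedback $(u,\bar A)$ with $0<\bar A\le I$ whose cost in \eqref{eq:relaxed} is less than $V^\flat+\delta$. Start from control processes $(U_t,A_t)$ with such a cost. After truncating $U_t$ and mixing $A_t$ with $I$, we may assume that $U_t$ is bounded and $A_t$ is uniformly positive. Let $\chi$ be the periodic heat kernel at a small time, and set $\bar\rho_t(x)=\E\chi(x-{\rm X}_t)$ and
\[
u_t(x)=\frac{\E[(b({\rm X}_t)-b(x)+U_t)\chi(x-{\rm X}_t)]}{\bar\rho_t(x)},\qquad\bar A_t(x)=\frac{\E[A_t\chi(x-{\rm X}_t)]}{\bar\rho_t(x)} .
\]
These fields are smooth in $x$, uniformly in $t$. By It\^o's formula, $\bar\rho_t$ solves their Fokker--Planck equation with initial law $\chi*p_0$. By Jensen's inequality, the corresponding cost is at most the original one plus $o(1)$ as $\chi$ concentrates. The same holds for the initial law $p_0\le(1+o(1))\chi*p_0$, because the cost is nonnegative and linear in the initial law. A mollification in time proves the claim.

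Let $w\in C^{1,2}([0,T]\times\T)$ be the cost-to-go of $(u,\bar A)$. By It\^o's formula, the cost of another feedback of the form $(u,\hat A)$ equals
\begin{equation}\label{eq:difference}
\int w_0p_0\,\dd x+\frac12\,\E\int_0^T\bigl((\hat A_t-\bar A_t):D^2w_t\bigr)({\rm X}_t)\,\dd t .
\end{equation}

\smallskip
\emph{Step 3: a realizable diffusion matrix.} The minimum defining $\mathcal P$ is attained at a projection. By Lemma \ref{lem:realize}(a), there is a finite set $\mathcal F$ of symmetric positive definite matrices such that, at each $(t,x)$, some $F\in\mathcal F$ satisfies
\begin{equation}\label{eq:improve}
\tfrac12\mathcal A(F):D^2w_t(x)<\mathcal P(D^2w_t(x))+\delta\le\tfrac12\bar A_t(x):D^2w_t(x)+\delta .
\end{equation}
By compactness, a single $F$ works on every sufficiently small space-time set. Divide $[0,T]$ into short intervals. On each of them, cover most of $\T$ by finitely many small disjoint balls and apply Lemma \ref{lem:realize}(c). We obtain a field $\hat A$ that has the form $\mathcal A(\eta_0D\Phi)\circ\Phi^{-1}$ on each time interval. It satisfies \eqref{eq:improve} outside a set $\mathcal N\subset[0,T]\times\T$ of arbitrarily small measure. By Lemma \ref{lem:realize}(b), $\kappa I\le\hat A\le I$ with $\kappa$ depending only on $\mathcal F$.

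Krylov's estimate \cite[Chapter 2]{Kry} states that a diffusion with these ellipticity bounds and a bounded drift satisfies
\[
\E\int_0^T\mathbf 1_{\mathcal N}(t,{\rm X}_t)\,\dd t\le C|\mathcal N|^{1/(d+1)},
\]
where $C$ depends only on $d$, $T$, $\kappa$, and the bound on the drift. By \eqref{eq:difference}, we can thus arrange that $(u,\hat A)$ costs at most $V^\flat+(T+2)\delta$.

\smallskip
\emph{Step 4: particles.} The law $\hat\rho_t$ under $(u,\hat A)$ is positive and smooth on each of the time intervals. It is transported by $\hat q=b+u-(2\hat\rho)^{-1}\nabla\cdot(\hat\rho\hat A)$. Subdivide the intervals into steps of length at most $\tau$. At the start $t'$ of each step, steer the particles to a lattice ensemble with data $(\Phi,(\Phi^{-1})_\#\hat\rho_{t'},\eta_0I)$, where $(\Phi,\eta_0)$ belongs to the current interval. Then transport this ensemble with $\hat q$. During the step, the matrix of Lemma \ref{lem:lattice} is $\hat A+O(\tau)$ in $C^1$, so the control \eqref{eq:lattice control} is $u+O(\tau)$. By \eqref{eq:W2} and Lemma \ref{lem:switch}(a), each of the finitely many rearrangements costs $O(\eps^{1-r/2})\to0$. Hence
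\[
\limsup V_M\le V^\flat+(T+2)\delta+O(\tau).
\]
Letting $\tau\to0$ and then $\delta\to0$ gives $V_M\to V^\flat$.

\smallskip
\emph{Step 5: strict inequality.} The value function $v$ of \eqref{eq:SDE}--\eqref{eq:cost} is Lipschitz in $x$, and hence a classical solution of its uniformly parabolic HJB equation. If $c$ or $f$ is not constant, some $v_t$ is not constant. Then $\xi\cdot D^2v\,\xi>0$ on an open space-time set for some unit vector $\xi$. Let $0\le\chi\le\frac12$ be smooth, nonzero, and supported in this set. Use the optimal feedback for $v$ together with $A=I-\chi\,\xi\xi\tp$ in \eqref{eq:relaxed}. As in \eqref{eq:difference}, the cost is $V-\frac12\E\int_0^T\chi\,\xi\cdot D^2v\,\xi\,\dd t<V$.
\end{proof}

%
\section{Variational approach}\label{sec:var}
%

The preceding failures occur because Lemma \ref{lem:ito} is only an inequality. The variational approach of \cite[Section 6.3]{OR} enforces the correct identity, on every ensemble, for a finite-dimensional space of test functions. We now show that this is enough. Throughout this section $r=2$, the matrix $G$ is arbitrary, and Assumption \ref{ass} is dropped.

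Let $\mathcal T_n$ be the space of real trigonometric polynomials of degree at most $n$ in each variable. We take both ansatz classes of \cite{OR} to be $\nabla\mathcal T_n$. An ensemble is \emph{regular} if $\nabla\phi(X)\ne0$ for every nonconstant $\phi\in\mathcal T_n$. On the open set of regular ensembles, $\beta(X)=\nabla\psi(X)$ is defined by
\begin{equation}\label{eq:galerkin}
\psi\in\mathcal T_n,\qquad\mu_X\bigl[\nabla\psi\cdot\nabla\phi+\tfrac12\Delta\phi\bigr]=0\quad\text{for all }\phi\in\mathcal T_n .
\end{equation}
The infimum $V_M$ is taken over square integrable controls whose trajectories remain regular.

Given $P$, let $\phi\in\mathcal T_n$ be the least squares fit, which minimizes $\|P-\nabla\phi(X)\|_M$. Then
\begin{equation}\label{eq:adjoint}
-D\beta(X)\tp P=D^2\psi\,(\nabla\phi-P)+D^2\phi\,\nabla\psi+\tfrac12\nabla\Delta\phi .
\end{equation}
Indeed, a displacement $\zeta$ of the ensemble changes $\beta$ to first order by $D^2\psi\,\zeta+\nabla\psi'$ with $\psi'\in\mathcal T_n$. Differentiation of \eqref{eq:galerkin} gives
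\[
\langle P,\nabla\psi'\rangle_M=\langle\nabla\phi,\nabla\psi'\rangle_M=-\bigl\langle\zeta,\nabla(\nabla\psi\cdot\nabla\phi+\tfrac12\Delta\phi)\bigr\rangle_M .
\]
With \eqref{eq:adjoint}, equations \eqref{eq:particles} and \eqref{eq:PMP} are the constrained Hamiltonian system of \cite[Section 6.3]{OR}.

Let $\Psi$ be a diffeomorphism that maps Lebesgue measure to $p_0$ \cite{Mos}. Let $\dot\Phi_t=q_t\circ\Phi_t$ with $\Phi_0=\Psi$, and fix an integer
\[
\Lambda\ge4\sqrt d\,\sup_{t,a}\|D\Phi_t(a)\| .
\]
We use the $M=(\Lambda n)^d$ labels $a_i\in(\Lambda n)^{-1}\Z^d/\Z^d$ and the initial ensemble $X_0^{(i)}=\Psi(a_i)$. The exact McKean--Pontryagin states are $\bar X_t^{(i)}=\Phi_t(a_i)$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-s})$ for every $s$, uniformly in $t\in[0,T]$.

\begin{lemma}\label{lem:stable}
Let $n$ be large and $\|X-\bar X_t\|_M\le n^{-2d-4}$. Then $X$ is regular, and, with $C$ independent of $n$ and $t$,
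\begin{gather}
C^{-1}\|g\|_{L^2}^2\le\mu_X[g^2]\le C\|g\|_{L^2}^2\qquad(g\in\mathcal T_n),\label{eq:norms}\\
-\langle P,D\beta(X)P\rangle_M\le C\|P\|_M^2\qquad(P\in(\R^d)^M).\label{eq:onesided}
\end{gather}
Moreover $\|\beta(\bar X_t)-\frac12\nabla\log\rho_t(\bar X_t)\|_M=O(n^{-\infty})$.
\end{lemma}

\begin{proof}
For $l\in\Z^d$ with $|l|_\infty\le2n$, Poisson summation gives
\[
\mu_{\bar X_t}[e^{2\pi{\rm i}l\cdot x}]-\int e^{2\pi{\rm i}l\cdot x}\rho_t\,\dd x=\sum_{j\in\Z^d\setminus0}\int_\T e^{2\pi{\rm i}(l\cdot\Phi_t(a)-\Lambda n\,j\cdot a)}\dd a .
\]
By the choice of $\Lambda$, we have $|D\Phi_t\tp l-\Lambda nj|\ge\Lambda n|j|/2$, while the higher derivatives of the phase are $O(n)$. Repeated integration by parts shows that the sum is $O(n^{-\infty})$. Since $\|\nabla g\|_\infty\le Cn^{d+1}\|g\|_{L^1}$ on $\mathcal T_{2n}$, we obtain
\begin{equation}\label{eq:quadrature}
\Bigl|\mu_X[g]-\int g\rho_t\,\dd x\Bigr|\le\delta_X\|g\|_{L^1}\quad(g\in\mathcal T_{2n}),\qquad\delta_X=Cn^{d+1}\|X-\bar X_t\|_M+O(n^{-\infty}).
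\end{equation}
Here $\delta_X\le Cn^{-d-3}$, which proves \eqref{eq:norms} and regularity.

Let $\psi^*\in\mathcal T_n$ be the Fourier truncation of $\frac12\log\rho_t$. By \eqref{eq:quadrature} and an integration by parts, the residual of $\psi^*$ in \eqref{eq:galerkin} is at most $(Cn\delta_X+O(n^{-\infty}))\|\nabla\phi\|_{L^2}$. Testing with $\phi=\psi-\psi^*$ gives
\[
\|\nabla(\psi-\psi^*)\|_{C^1}\le Cn^{1+d/2}\|\nabla(\psi-\psi^*)\|_{L^2}\le Cn^{2+d/2}\delta_X+O(n^{-\infty}).
\]
This proves the last assertion of the lemma and shows that $\|\nabla\psi\|_{C^1}\le C$.

Now pair \eqref{eq:adjoint} with $P$. Since $\Delta\phi\in\mathcal T_n$, we may replace $P$ by its projection $\nabla\phi$ in the last term. Also $\|\nabla\phi\|_{L^2}\le C\|P\|_M$ and $\|D^2\phi\|_{L^2}=\|\Delta\phi\|_{L^2}$. With \eqref{eq:norms}, this yields
\[
-\langle P,D\beta(X)P\rangle_M\le C\|P\|_M^2+C\|P\|_M\|\Delta\phi\|_{L^2}+\tfrac12\mu_X[\nabla\phi\cdot\nabla\Delta\phi].
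\]
By \eqref{eq:quadrature},
\[
\mu_X[\nabla\phi\cdot\nabla\Delta\phi]\le-\int|\Delta\phi|^2\rho_t\,\dd x-\int\Delta\phi\,\nabla\phi\cdot\nabla\rho_t\,\dd x+Cn^2\delta_X\|\nabla\phi\|_{L^2}^2 .
\]
Since $\rho_t$ is bounded below, Young's inequality gives \eqref{eq:onesided}.
\end{proof}

Stability holds only in a polynomially small tube, but the consistency error is smaller still. This permits a bootstrap in the manner of Strang \cite{Str}, once optimality has forced the minimizers into the tube.

\begin{theorem}\label{thm:var}
Let $r=2$, let $\beta$ be given by \eqref{eq:galerkin}, and let $M=(\Lambda n)^d$ and $X_0$ be as above. For all large $n$, the cost \eqref{eq:costM} has a minimizer. Every minimizer solves \eqref{eq:PMP}, and, for every $s>0$,
\[
|V_M-V|+\sup_{0\le t\le T}\Bigl(\|X_t-\bar X_t\|_M+\|P_t-\nabla v_t(X_t)\|_M+\|\nabla\phi_t-\nabla v_t\|_{L^\infty(\T)}\Bigr)\le C_sM^{-s},
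\]
where $\phi_t\in\mathcal T_n$ is the least squares fit to $P_t$. In particular, the feedback law $-G\tp\nabla\phi_t$ converges uniformly to the optimal one at the same rate.
\end{theorem}

\begin{proof}
Let $v_t^n\in\mathcal T_n$ be the Fourier truncation of $v_t$. It satisfies \eqref{eq:HJB} up to $O(n^{-\infty})$ in $C^1$. For any admissible control, put $\tilde U_t=U_t+G\tp\nabla v_t^n(X_t)$. We differentiate $\mu_{X_t}[v_t^n]$ and use \eqref{eq:galerkin} with $\phi=v_t^n$, as well as \eqref{eq:quadrature} at $t=0$. This gives
\begin{equation}\label{eq:verification}
J_M(U)=V+\frac12\int_0^T\|\tilde U_t\|_M^2\,\dd t+O(n^{-\infty}),
\end{equation}
with an error that is uniform over all admissible controls.

As long as $X_t$ lies in the tube of Lemma \ref{lem:stable}, we can integrate \eqref{eq:onesided} along the segment from $\bar X_t$ to $X_t$. With the last assertion of that lemma, we get
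\[
\frac{\dd}{\dd t}\|X_t-\bar X_t\|_M^2\le C\|X_t-\bar X_t\|_M^2+C\|\tilde U_t\|_M^2+O(n^{-\infty}).
\]
By Gronwall's inequality and continuity, $\int_0^T\|\tilde U_t\|_M^2\,\dd t=O(n^{-\infty})$ implies that the trajectory never leaves the tube and that $\|X_t-\bar X_t\|_M=O(n^{-\infty})$. In particular, the feedback $\tilde U=0$ is admissible, and \eqref{eq:verification} gives $V_M=V+O(n^{-\infty})$.

By \eqref{eq:verification} again, every control with $J_M(U)\le V_M+e^{-n}$ satisfies $\int_0^T\|\tilde U_t\|_M^2\,\dd t=O(n^{-\infty})$. Its trajectory therefore stays in the tube, which is a compact set of regular ensembles. The dynamics is affine and the cost is convex in $U$, so the direct method gives a minimizer. All small perturbations of a minimizer are admissible. Hence \eqref{eq:PMP} holds.

It remains to estimate the co-states. Put $\bar P_t=\nabla v_t^n(X_t)$. Its least squares fit is $v_t^n$, so \eqref{eq:adjoint} reads $-D\beta\tp\bar P_t=D^2v_t^n\,\beta+\frac12\nabla\Delta v_t^n$. Combining this with the gradient of \eqref{eq:HJB} and with \eqref{eq:particles}, we see that $\bar P_t$ satisfies (\ref{eq:PMP}a) up to an error of norm at most $C\|\tilde U_t\|_M+O(n^{-\infty})$. By \eqref{eq:onesided}, the difference $e_t=P_t-\bar P_t$ obeys
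\[
-\frac{\dd}{\dd t}\|e_t\|_M^2\le C\bigl(1+\sqrt M\,\|\tilde U_t\|_M\bigr)\|e_t\|_M^2+C\|\tilde U_t\|_M^2+O(n^{-\infty}),
\]
where we have used $\max_i|U_t^{(i)}|\le C+\sqrt M\|\tilde U_t\|_M$. The coefficient has bounded time integral and $\|e_T\|_M=O(n^{-\infty})$. Thus $\|e_t\|_M=O(n^{-\infty})$. Finally, $\|\nabla(\phi_t-v_t^n)(X_t)\|_M\le\|e_t\|_M$. The uniform bound on $\nabla\phi_t-\nabla v_t$ now follows from \eqref{eq:norms} and the inequality $\|g\|_\infty\le Cn^{d/2}\|g\|_{L^2}$ on $\mathcal T_n$.
\end{proof}

%
\section{Conclusions}
%

Under optimal control, a deterministic substitute for noise has to be accurate on every ensemble that the controller can afford to reach. In the periodic, fully actuated setting, discrete Schr\"odinger bridges do not meet this requirement. They lead to the fully nonlinear equation \eqref{eq:relaxedHJB} for subquadratic costs, and to a persistent error under \eqref{eq:criterion} for quadratic costs. Increasing the ensemble size does not remove either effect. The variational constraint \eqref{eq:galerkin} does meet the requirement. For smooth periodic data and suitable initial grids, it yields a Hamiltonian particle method that converges faster than every algebraic rate, and in particular faster than Monte Carlo sampling.

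Two questions remain open. The first is the exact limit of the Schr\"odinger bridge problem for $r=2$. Its limit points lie in $[V^\flat,V]$, and the proof of Theorem \ref{thm:gap} suggests that the microstructure enters as an additional state variable with switching costs. The second is whether sparse or localized ansatz spaces can retain the stability estimate \eqref{eq:onesided} while avoiding the exponential dependence of $M$ on $d$.

\end{document}
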